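# Lipschitz Density-Ratios and Data-driven Tuning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A density-ratio $f=dQ/dP$ can be estimated by comparing the masses that two samples give to a small ball. Kpotufe (2017) proved that a stability rule selects the radius of this ball from data alone, and attains a near-minimax $L_{1,P}$ rate with no knowledge of smoothness or intrinsic dimension.

We give a short proof of this theorem, for the same estimator and the same rule, numerical constants included. An identity between square roots yields one error bound valid at every point, and a two-case comparison turns it into an oracle inequality. The only outside results needed are Hoeffding's inequality and Sauer's lemma. The argument also shows that one hypothesis of the original theorem, an upper bound on the mass of balls, can be dropped.

## 1 INTRODUCTION

The ratio $f=dQ/dP$ of two distributions converts averages under $P$ into averages under $Q$. This explains its role in covariate shift, importance sampling and two-sample testing [2]. Since its values are never observed, estimators of $f$ are hard to tune.

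Kpotufe [1] analyzed a ball-counting estimator on a metric space of unknown dimension $d$, for ratios of unknown smoothness $\beta$. The main theorem there, [1, Theorem 2], states that a data-driven radius achieves the rate $m^{-\beta/(2\beta+d)}$ up to logarithms, where $m$ is the smaller sample size. Our purpose is to prove this theorem with less machinery.

**Results.**

- We prove [1, Theorem 2] in full, without its assumption that $P(B(x,r))\le C_0r^d$ for all balls. The rate follows from an oracle inequality valid for every bounded ratio and all sample sizes.
- The same calculation gives the fixed-radius bound [1, Theorem 1], with one term corrected. The correction is necessary: the printed bound can fail when the sample from $P$ is much larger than the sample from $Q$. The rates announced in [1] are unaffected.

**Paper outline.** Section 2 compares the two proofs and credits earlier ideas. Section 3 fixes notation, Section 4 states the theorems, and Section 5 proves them. The appendix contains a proof of a standard deviation inequality, and the counterexample just mentioned.

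## 2 DETAILED OVERVIEW AND PRIOR WORK

Later work on local ratio estimators includes nearest-neighbor matching [3] and local polynomials [4]. Both concern $\mathbb R^d$, and state their rates for tuning parameters set from known smoothness and dimension. Adaptive rates over reproducing kernel Hilbert spaces appear in [5]. These results do not cover [1, Theorem 2], and we know of no proof of it other than the original.

**The original argument.** The proof in [1] has five stages.

1. An auxiliary estimator with known denominator is analyzed, then compared with the actual one (Lemmas 1 and 2 there).
2. The estimates are shown to be bounded (Proposition 3).
3. The set where the estimator is truncated is integrated separately, by a second covering argument (equation (6)).
4. The empirical variance surrogate is bracketed between two deterministic functions (Lemma 4). The lower bracket requires the assumption on the mass of balls.
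5. A random radius balancing bias and variance is shown to exist. It is compared with the selected radius, and then with a deterministic one.

The proof below merges the first three stages into one lemma, omits the fourth, and needs no random balancing radius.

**Square roots.** The fluctuations of the square root of an empirical mass are bounded independently of that mass. For a single set this goes back at least to Okamoto [6]. The uniform version is a form of the relative Vapnik–Chervonenkis (VC) inequalities [7, 8], which [1] also uses. Since square roots respect quotients, one identity controls numerator and denominator together. It gives both the error bound and the boundedness of the estimates.

**Truncation.** Where the estimator is truncated, the variance surrogate of [1], suitably scaled, already exceeds the error of *every* candidate estimate. The truncated set therefore needs no separate treatment. We use a covering argument once, to bound the surrogate from above. That argument is classical [9, Chapter 5] and is also Lemma 3 of [1].

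**Data-driven tuning.** The rule is of Lepski's type [10], with empirical ball masses in the threshold as in [11]. Its variance term turns out to be twice what the error bound requires. So if the rule stops early, the failed test itself shows that the variance is at most twice the bias. No lower bound on the variance is needed.

This way of reasoning is not new in itself. Oracle inequalities for balancing rules are standard in inverse problems [12, 13]. For scalar estimates, [15] sharpens the analysis of [14] using monotone bias and variance bounds. Our contribution is the pointwise inequality of Lemma 2, which lets such an argument apply directly to the truncated comparisons of [1].

## 3 PRELIMINARIES

### 3.1 Data and Distributions

The setting is that of [1]. Let $(\mathcal X,\rho)$ be a metric space of diameter 1, carrying probability measures $Q\ll P$ with $\operatorname{supp}P=\mathcal X$. Fix a version $f\ge0$ of $dQ/dP$. Independent samples of sizes $N$ from $P$ and $n$ from $Q$ have empirical measures $P_N$ and $Q_n$. Put $m=n\wedge N$. We write $\nu h=\int h\,d\nu$, so that $\|h\|_{1,P}=P|h|$. As in [1], suprema are taken to be measurable.

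**Definition 1** (Complexity of $\mathcal X$). The closed balls $B(x,r)$ form a class of VC dimension at most $V$, where $V\ge1$. The integer $d$ is a covering dimension: for some $K$ and all $r\in(0,1]$, at most $Kr^{-d}$ balls of radius $r/2$ suffice to cover $\mathcal X$.

**Definition 2** (Modulus of continuity). Let
$$\omega_r(x)=\sup_{x'\in B(x,r)}|f(x')-f(x)|.$$
This is nondecreasing in $r$. Its mean $P\omega_r$ is written $\epsilon_{P,f}(r)$ in [1].

### 3.2 Basic Estimator

Fix $\delta\in(0,1)$ and let
$$\alpha_j=\frac{V\ln 2j+\ln(8/\delta)}{j},\qquad \alpha=\alpha_m=\alpha_n\vee\alpha_N.$$

**Definition 3** (Estimate and variance surrogate [1]). For $r\in(0,1]$, let $\mathcal E_r=\{x:P_N(B(x,r))\ge72\alpha\}$. Set
$$\tilde f_r(x)=\frac{Q_n(B(x,r))}{P_N(B(x,r))}\ \text{ on }\mathcal E_r,\qquad \tilde f_r(x)=0\ \text{ elsewhere},$$
and
$$\bar p_r(x)=P_N(B(x,r))\vee72\alpha,\qquad \hat e_r(x)=\sqrt{24\alpha/\bar p_r(x)}.$$

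Thus $\hat e_r$ is nonincreasing in $r$, and $\hat e_r\le1/\sqrt3$, with equality off $\mathcal E_r$.

## 4 MAIN RESULTS

### 4.1 Rates for $\tilde f_r$

**Theorem 1** (Fixed radius). *Let $\bar F=\|f\|_{2,P}$. There is $C=C(K)$ such that, with probability at least $1-2\delta$, for all $r\in(0,1]$,*
$$\|\tilde f_r-f\|_{1,P}\le C\left(\bar F\sqrt{\frac{\alpha_N}{r^d}}+\sqrt{\frac{\alpha_n}{r^d}}\Big(1+\sqrt{P\omega_r}\Big)+\frac{\alpha_n}{r^d}+T_r\right)+2P\omega_r,$$
*where $T_r=\min\big\{\bar F\sqrt{\alpha/r^d},\ (\sup f)\,\alpha/r^d\big\}$.*

**Remark 1.** In place of $CT_r$, [1, Theorem 1] has $C\bar F(\alpha_n+\alpha_N)/r^d+\bar F\delta$. Our bound implies that one if $N\le n$, or if $\bar F$ is read as $\sup f$. Appendix B shows that the printed bound does not hold in general.

**Assumption 1** (Smoothness). For some $\lambda,\beta>0$ and $r_0\in(0,1]$, we have $P\omega_r\le\lambda r^\beta$ whenever $0<r\le r_0$.

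Under this assumption, define
$$r_*=(\alpha/\lambda^2)^{1/(2\beta+d)},\qquad \psi=\lambda r_*^\beta=\sqrt{\alpha/r_*^d}=\lambda^{d/(2\beta+d)}\alpha^{\beta/(2\beta+d)}.$$
Once $r_*\le r_0$ and $\psi\le1$, Theorem 1 bounds the error of $\tilde f_{r_*}$ by a constant times $\bar F\psi$. This is the oracle rate of [1, Corollary 1].

### 4.2 Data-driven Choice of $r$

**Procedure 1** (Stability [1]).

SETUP. We are given a finite bound $F\ge\sup f$, so that $F\ge Pf=1$, and a grid $R=\{2^{-i}:0\le i\le k\}$. Let $P_M$ be the empirical measure of an independent validation sample of size $M$ from $P$. Put
$$\epsilon_{M,\delta}=15F\sqrt{\frac{\ln(2k^2/\delta)}{2M}},\qquad \gamma(r)=8F\,P_M\hat e_r+2\epsilon_{M,\delta}.$$
Call $r\in R$ *stable* if
$$P_M\big(|\tilde f_r-\tilde f_s|\,\mathbb 1_{\mathcal E_s}\big)\le\gamma(r)+\gamma(s)\quad\text{for all }s\in R,\ s\le r.$$

PROCEDURE. Scan $R$ in increasing order. Return the radius $\hat r$ preceding the first unstable one, or $\hat r=1$ if all are stable.

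The smallest radius is always stable. Hence $\hat r$ is stable, and either $\hat r=1$ or $2\hat r$ is unstable.

**Theorem 2** (Data-driven radius). *Let $k\ge2$. With probability at least $1-3\delta$,*
$$\|\tilde f_{\hat r}-f\|_{1,P}\le\min_{s\in R}\left\{140F\sqrt{\frac{K\alpha}{s^d}}+3P\omega_s\right\}+6\epsilon_{M,\delta}.\tag{1}$$
*Suppose also that Assumption 1 holds and $k=\lceil\log_2m\rceil$. There are $m_1=m_1(\mathcal X,f)$ and $C_1=C_1(\mathcal X,f,F)$ such that, for $m>m_1$, on the same event,*
$$\|\tilde f_{\hat r}-f\|_{1,P}\le C_1\lambda^{d/(2\beta+d)}\left(\frac{\ln(m^V/\delta)}{m}\right)^{\beta/(2\beta+d)}+6\epsilon_{M,\delta}.\tag{2}$$

**Remark 2.** This contains [1, Theorem 2], which has probability $1-5\delta$, remainder $32\epsilon_{M,\delta}+\bar F\delta$, and the additional hypothesis $P(B(x,r))\le C_0r^d$. We have made explicit two conventions of the proof in [1]: the grid reaches down to $1/m$, and $C_1$ depends on the bound $F$ supplied for $f$.

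## 5 ANALYSIS

We use relative VC concentration in the following form. It follows from [8, Theorem 1], and Appendix A gives a short direct proof.

**Lemma 1.** *Let $\nu_j$ be the empirical measure of $j$ independent draws from a distribution $\nu$ on $\mathcal X$. With probability at least $1-\delta$, every ball $B$ satisfies*
$$\big|\sqrt{\nu_j(B)}-\sqrt{\nu(B)}\big|\le2\sqrt{\alpha_j}.$$

Let $\mathcal G$ be the event that this holds for both $P_N$ and $Q_n$. It has probability at least $1-2\delta$. **Throughout this section the two training samples are fixed in $\mathcal G$.** We write $\ell_r=|\tilde f_r-f|$.

### 5.1 Pointwise Rates

Define the functions $a=2\sqrt{\alpha_n/\bar p_r}$ and $b=2\sqrt{\alpha_N/\bar p_r}$. They satisfy
$$a,\,b\ \le\ \hat e_r/\sqrt6\ \le\ 1/4.$$

For $x\in\mathcal E_r$, let $B=B(x,r)$ and $g=Q(B)/P(B)$. Since $g$ is an average of $f$ over $B$, we have $|g-f(x)|\le\omega_r(x)$. The identity
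$$\sqrt{\tilde f_r(x)}-\sqrt g=\frac{\big(\sqrt{Q_n(B)}-\sqrt{Q(B)}\big)-\sqrt g\,\big(\sqrt{P_N(B)}-\sqrt{P(B)}\big)}{\sqrt{P_N(B)}}$$
gives
$$\Big|\sqrt{\tilde f_r}-\sqrt g\Big|\le a+b\sqrt g\qquad\text{on }\mathcal E_r.\tag{3}$$

**Lemma 2** (A bound valid at every point). *Suppose $f\le F$, and let $v_r=4F\hat e_r$. For all $r,s\in(0,1]$, everywhere on $\mathcal X$, we have $\ell_r\le9F/4$ and*
$$\ell_r\le|\tilde f_r-\tilde f_s|\,\mathbb 1_{\mathcal E_s}+v_s+\omega_s.\tag{4}$$
*In particular, $\ell_r\le v_r+\omega_r$.*

*Proof.* Since $g\le F$ and $1\le F$, the right side of (3) is at most $(a+b)\sqrt F\le\frac12\sqrt F$. On $\mathcal E_r$ we therefore have $\tilde f_r\le9F/4$ and
$$|\tilde f_r-g|\le(a+b)\sqrt F\cdot\tfrac52\sqrt F\le v_r.$$
So $\ell_r\le v_r+\omega_r$ on $\mathcal E_r$. As $\tilde f_r$ vanishes elsewhere, $\ell_r\le9F/4$ on all of $\mathcal X$.

On $\mathcal E_s$, inequality (4) now follows from $\ell_r\le|\tilde f_r-\tilde f_s|+\ell_s$. Off $\mathcal E_s$, it holds because $v_s=4F/\sqrt3>9F/4$. □

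### 5.2 Integrated Rates

**Lemma 3.** *For $r\in(0,1]$, we have $P(1/\bar p_r)\le2Kr^{-d}$.*

*Proof.* On $\mathcal G$, $\sqrt{P(B(x,r))}\le(1+b)\sqrt{\bar p_r(x)}$. Since $(1+b)^2\le2$, this gives $1/\bar p_r(x)\le2/P(B(x,r))$.

Cover $\mathcal X$ by at most $Kr^{-d}$ balls $A$ of radius $r/2$. If $x\in A$, then $A\subset B(x,r)$, so $1/\bar p_r(x)\le2/P(A)$. Each $A$ thus contributes at most 2 to the integral. □

The next proof is not needed for Theorem 2.

*Proof of Theorem 1.* On $\mathcal E_r$, (3) and $b\le1/4$ give
$$|\tilde f_r-g|\le(a+b\sqrt g)\big(a+(2+b)\sqrt g\big)\le a^2+3a\sqrt g+3bg.$$
Off $\mathcal E_r$ we have $\ell_r=f$. Using $g\le f+\omega_r$ and $3b\le1$, we obtain, everywhere,
$$\ell_r\le a^2+3a\sqrt{f+\omega_r}+3bf+2\omega_r+f\,\mathbb 1_{\mathcal E_r^c}.$$
By Cauchy–Schwarz and $Pf=1$,
$$P\ell_r\le P(a^2)+3\sqrt{P(a^2)(1+P\omega_r)}+3\bar F\sqrt{P(b^2)}+2P\omega_r+P(f\mathbb 1_{\mathcal E_r^c}).$$
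The last term is at most $\min\{\bar F\sqrt{P(\mathcal E_r^c)},\ (\sup f)P(\mathcal E_r^c)\}$. Since $\mathbb 1_{\mathcal E_r^c}\le72\alpha/\bar p_r$, Lemma 3 supplies the three bounds that remain:
$$P(a^2)\le\frac{8K\alpha_n}{r^d},\qquad P(b^2)\le\frac{8K\alpha_N}{r^d},\qquad P(\mathcal E_r^c)\le\frac{144K\alpha}{r^d}.\qquad\square$$

### 5.3 Data-driven Choice of $r$

Note that $\gamma(r)=2P_Mv_r+2\epsilon_{M,\delta}$. Recall that $v_r$ is nonincreasing and $\omega_r$ is nondecreasing in $r$.

**Lemma 4.** *For every validation sample and every $s\in R$,*
$$P_M\ell_{\hat r}\le P_M(5v_s+3\omega_s)+4\epsilon_{M,\delta}.$$

*Proof.* Suppose $s\le\hat r$. By (4), the stability of $\hat r$, and $\gamma(\hat r)\le\gamma(s)$,
$$P_M\ell_{\hat r}\le2\gamma(s)+P_M(v_s+\omega_s)=P_M(5v_s+\omega_s)+4\epsilon_{M,\delta}.$$

Suppose $s>\hat r$. Then $u=2\hat r\le s$ is unstable. So for some $t\in R$ with $t\le\hat r$,
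$$2P_M(v_u+v_t)<P_M|\tilde f_u-\tilde f_t|\le P_M(\ell_u+\ell_t)\le P_M(v_u+v_t)+2P_M\omega_s.$$
It follows that $P_Mv_{\hat r}\le P_Mv_t\le2P_M\omega_s$. Hence $P_M\ell_{\hat r}\le P_M(v_{\hat r}+\omega_{\hat r})\le3P_M\omega_s$. □

*Proof of Theorem 2.* Let $s$ attain the minimum in (1), and put $h=5v_s+3\omega_s$. The $k+2$ functions $h$ and $\ell_r$, $r\in R$, do not depend on the validation sample. They take values in $[0,15F]$, since $\ell_r\le9F/4$ and $h\le(20/\sqrt3+3)F$.

By Hoeffding's inequality, each of the bounds
$$P_Mh\le Ph+\epsilon_{M,\delta},\qquad P\ell_r\le P_M\ell_r+\epsilon_{M,\delta}\quad(r\in R)$$
fails with probability at most $\delta/(2k^2)$. Since $k+2\le2k^2$, they hold together with probability at least $1-\delta$. Lemma 4 then gives
$$P\ell_{\hat r}\le5Pv_s+3P\omega_s+6\epsilon_{M,\delta}.$$
By Jensen's inequality and Lemma 3,
$$Pv_s\le4F\sqrt{48K\alpha/s^d}\le28F\sqrt{K\alpha/s^d}.$$
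Adding the probability $2\delta$ that $\mathcal G$ fails proves (1).

For (2) it remains to choose a grid point. When $m\ge16$ we have $\alpha\le2\ln(m^V/\delta)/m$, so it suffices to bound the minimum in (1) by a constant times $\psi$. We may assume $\alpha\le1$, since otherwise $\tilde f_{\hat r}=0$ and the error is $1\le\lambda^{-d/(2\beta+d)}\psi$.

Let $d\ge1$ and $m\ge\max\{16,\lambda^{1/\beta},1/r_0\}$. Since $\alpha\ge1/m$, we have $r_*\wedge r_0\ge1/m\ge2^{-k}$. Let $s$ be the largest point of $R$ not exceeding $r_*\wedge r_0$. Then
$$P\omega_s\le\psi,\qquad \sqrt{\alpha/s^d}\le2^{d/2}\max\big\{\psi,\ r_0^{-d/2}\sqrt\alpha\big\}.$$
This suffices, because $\sqrt\alpha\le\alpha^{\beta/(2\beta+d)}=\lambda^{-d/(2\beta+d)}\psi$.

If $d=0$, then $\mathcal X$ is finite and $\psi=\sqrt\alpha$. Take $s=2^{-k}$, for which $\omega_s=0$ as soon as $1/m$ is below the smallest positive distance in $\mathcal X$. □

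## 6 FINAL REMARKS

For $d\ge1$, the hypothesis $P(B(x,r))\le C_0r^d$ excludes atoms and components of dimension lower than $d$. In $\mathbb R^d$ it also excludes unbounded densities. Theorem 2 shows that the procedure of [1] handles these cases without modification.

Whenever $r_*\le r_0$, and so for each fixed $\delta$ and all large $m$, the proof gives $C_1=F\cdot C(\mathcal X)$. The dependence on $\lambda$ is then only the one displayed in (2).

Finally, [1] suggests computing $F$ from a first pass over the training samples. Our argument conditions on those samples, so (1) also holds for such an $F$, after adding $\Pr(F<\sup f)$ to the failure probability.

## A PROOF OF LEMMA 1

The two outside results used in this paper are the following.

- *Hoeffding's inequality* [16]. The average of $j$ independent variables, each with values in an interval of length $L$, exceeds its mean by more than $t>0$ with probability at most $e^{-2jt^2/L^2}$.
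- *Sauer's lemma* [17]. A class of VC dimension at most $V$ picks out at most $\sum_{i\le V}\binom ji\le j^V+1$ subsets of any $j$ points.

We run the classical symmetrization argument (see [7]) on the square-root scale.

If $j\le23$, then $\alpha_j\ge\ln(16j)/j>1/4$ and the claim is trivial. Otherwise $j\alpha_j\ge\ln384>5.9$, so that $\sqrt{2/j}\le(2-\sqrt2)\sqrt{\alpha_j}$.

Let $\nu_j'$ be an independent copy of $\nu_j$. For a fixed ball with $\nu(B)>0$,
$$\mathbb E\Big(\sqrt{\nu_j'(B)}-\sqrt{\nu(B)}\Big)^2\le\frac{\operatorname{Var}\nu_j'(B)}{\nu(B)}\le\frac1j.$$
The left side vanishes if $\nu(B)=0$. By Markov's inequality, $\big|\sqrt{\nu_j'(B)}-\sqrt{\nu(B)}\big|\le\sqrt{2/j}$ with probability at least $1/2$.

Condition on the first sample, and apply this to a ball violating the lemma, if there is one. With the counts $S=j\nu_j(B)$ and $S'=j\nu_j'(B)$, the triangle inequality gives
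$$\begin{aligned}\Pr(\text{the lemma fails})&\le2\Pr\Big(\exists B:\ \big|\sqrt S-\sqrt{S'}\big|>\sqrt{2j\alpha_j}\Big)\\&\le2\Pr\Big(\exists B:\ |S-S'|>\sqrt{2j\alpha_j(S+S')}\Big),\end{aligned}$$
where the second line uses $\sqrt S+\sqrt{S'}\ge\sqrt{S+S'}$.

Now exchange the $i$-th points of the two samples with probability $1/2$, independently for each $i$. This preserves their joint law. Given the points before the exchange, $S+S'$ is fixed and $S-S'$ is a sum of at most $S+S'$ independent random signs. By Hoeffding's inequality, a given ball satisfies the last displayed condition with probability at most $2e^{-j\alpha_j}$.

By Sauer's lemma, balls pick out at most $2(2j)^V$ subsets of the $2j$ points. The failure probability is therefore at most $8(2j)^Ve^{-j\alpha_j}=\delta$. □

## B THE TRUNCATION TERM IN THEOREM 1

Equation (6) of [1] bounds $P(f\mathbb 1_{\mathcal E_r^c})$ by $\bar F\,P(\mathcal E_r^c)$, whereas Cauchy–Schwarz gives only $\bar F\sqrt{P(\mathcal E_r^c)}$. The following example shows that the statement of [1, Theorem 1] is affected.

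Let $\mathcal X=\{0,1\}$, with $P(\{0\})=1/n$ and $Q(\{0\})=1$. Take $N=n^2$, $\delta=1/n$ and $r=1/2$. Then $f(0)=n$, $f(1)=0$, $\bar F=\sqrt n$ and $\omega_r=0$.

By Markov's inequality, $\Pr(0\in\mathcal E_r)\le1/(72n\alpha_n)\le1/72$. So with probability at least $71/72$ we have $\tilde f_r(0)=0$, and hence $\|\tilde f_r-f\|_{1,P}=1$.

The printed bound, asserted with probability $1-2/n$, is of order
$$\bar F\sqrt{\alpha_N}+\sqrt{\alpha_n}+\bar F(\alpha_n+\alpha_N)+\bar F\delta=O\!\left(\frac{\ln n}{\sqrt n}\right),$$
with a constant depending only on $\mathcal X$. It therefore fails for large $n$.
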